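# Long-Step Primal-Dual Affine Scaling Can Fail for Linear Programming and for the NT Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We exhibit a nondegenerate linear program, with three variables and seven inequalities, on which the long-step primal-dual affine-scaling algorithm can fail. For every step fraction $\lambda\in(0,1)$, some interior feasible starting point produces a sequence with a non-optimal limit. Written as a semidefinite program, the example defeats the HRVW/KSH/M, MT, AHO and NT directions simultaneously. We also give a semidefinite program of order 3 on which, for every $\lambda$, the NT direction fails from a nonempty open set of interior feasible points. Order 3 is the smallest possible: for order at most 2, or for a single constraint, the NT direction drives the duality gap to zero from every interior feasible point. Both examples have unique, strictly complementary optimal solutions.

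## 1. Introduction

A semidefinite program (SDP) of order $n$ and its dual are

$$\min\{C\bullet X : A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},\qquad \max\Big\{b^tu : Z+\sum_i u_iA_i=C,\ Z\succeq 0\Big\}.$$

The matrices are real symmetric $n\times n$, the $A_i$ are linearly independent, and $C\bullet X=\operatorname{tr}(CX)$. Linear programming (LP) is the diagonal case. A primal-dual affine-scaling algorithm applies Newton's method to the optimality conditions, with no centering term. Its *long-step* version always moves a fixed fraction $\lambda<1$ of the way to the boundary.

For the *primal* affine-scaling algorithm in LP, a moderate fraction is safe. Tsuchiya and Muramatsu [12] proved convergence for $\lambda\le2/3$, while Mascarenhas [5] found a failure at $\lambda=0.999$. Failures for all step sizes were found on curved feasible regions, by Vanderbei [13] for semi-infinite LP and by Muramatsu [9] for SDP.

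The *primal-dual* algorithm is known to converge when its steps are controlled. See Monteiro, Adler and Resende [7] and Mizuno and Nagasawa [6] for LP, and de Klerk, Roos and Terlaky [3] for SDP. The non-convergence examples of Cartis [2] and the chaotic behavior studied by Bruin et al. [1] concern other search directions.

The closest work is that of Muramatsu and Vanderbei [10]. On one SDP of order 2, they showed that the long-step algorithm can fail for every $\lambda$ with the HRVW/KSH/M and MT directions, and that continuous AHO trajectories can fail. The NT direction always solves their example. They suggested that this direction is more robust, and noted that no failure was known in LP. We know of no later result that settles either the NT case or the LP case.

We show that failure occurs in both.

1. On one fixed nondegenerate LP, the algorithm fails for every $\lambda\in(0,1)$ from suitably chosen starting points (Theorem 1). So there is no primal-dual analogue of the bound $2/3$.
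2. Consequently all four SDP directions fail along one common sequence (Theorem 7).
3. On one fixed SDP of order 3, the NT direction fails for every $\lambda$ from an open set of starting points (Theorem 8).
4. If $n\le2$ or $m=1$, the NT direction always drives the gap to zero (Theorem 12). This extends the convergence theorem of [10] from one problem to all such problems.

### 1.1. The LP Direction

At an interior feasible point of $Ax=b$, $z+A^tu=c$, $x,z\ge0$, the direction of [7] solves

$$A\Delta x=0,\qquad \Delta z+A^t\Delta u=0,\qquad z_j\Delta x_j+x_j\Delta z_j=-x_jz_j. \tag{1}$$

### 1.2. The HRVW/KSH/M, MT and AHO Directions

Every SDP direction satisfies $A_i\bullet\Delta X=0$ and $\Delta Z=-\sum_i\Delta u_iA_i$. Put $\mathcal R=X\Delta Z+\Delta XZ+XZ$. The remaining equations are as follows; see [10] for their history.

- The HRVW/KSH/M direction solves $\mathcal R=0$ with $\Delta X$ not required to be symmetric, and then symmetrizes $\Delta X$.
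- The MT direction linearizes $X^{1/2}ZX^{1/2}=0$.
- The AHO direction solves $\mathcal R+\mathcal R^t=0$.

More generally, a Monteiro–Zhang direction [8] sets the symmetric part of $P\mathcal RP^{-1}$ to zero for some nonsingular $P$.

### 1.3. The NT Direction

Let $D\succ0$ satisfy $DZD=X$. The direction of Nesterov and Todd [11] is given by

$$\Delta X+D\Delta ZD=-X. \tag{2}$$

Taking inner products with the $A_i$ gives

$$H\Delta u=b,\qquad H_{ij}=A_i\bullet(DA_jD). \tag{3}$$

### 1.4. Notation and Organization

Let $\alpha_P$ and $\alpha_D$ be the largest primal and dual feasible steps along the direction, and let $\hat\alpha=\min(\alpha_P,\alpha_D)$. As in [10], one iteration is

$$(X^+,u^+,Z^+)=(X,u,Z)+\alpha(\Delta X,\Delta u,\Delta Z),\qquad \alpha=\lambda\hat\alpha. \tag{4}$$

Starting points are always interior feasible, and open sets are relative to the set of feasible pairs.

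Section 2 presents the linear program, and Section 3 proves that the algorithm fails on it. Section 4 transfers the result to SDP. Section 5 treats the NT direction and is independent of Sections 2–4. Section 6 describes what remains open.

## 2. The LP example

Let $b=(1,2,1)$ and $\kappa=(-1,-1,3)$. Our example is a cube cut by a plane through its center:

$$\langle D\rangle\quad \text{maximize } u_1+2u_2+u_3\quad\text{subject to } -1\le u_i\le1,\quad u_1+u_2\le 3u_3,$$

$$\langle P\rangle\quad \text{minimize } x_1+\dots+x_6\quad\text{subject to } x_i-x_{i+3}-\kappa_ix_0=b_i,\quad x_0,\dots,x_6\ge0.$$

Here and in Section 3, $i=1,2,3$. The slacks are $z_0=\kappa^tu$, $z_i=1-u_i$ and $z_{i+3}=1+u_i$.

Both problems have interior feasible points. The unique optimal solutions $u^*=(1,1,1)$ and $x^*=(0,1,2,1,0,0,0)$ are strictly complementary and have value 4. The cutting plane contains no vertex of the cube, and $b$ is not spanned by two columns of the constraint matrix. Hence both problems are nondegenerate everywhere.

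Put $v_i=(x_i+x_{i+3})/b_i$ and $\gamma_i=\kappa_i/b_i$. Then $(u,v,x_0)$ are affine coordinates on the feasible pairs, and

$$\begin{aligned}F_i&:=(x_{i+3}z_{i+3}+x_iz_i)/b_i=v_i-u_i-\gamma_iu_ix_0,\\ G_i&:=(x_{i+3}z_{i+3}-x_iz_i)/b_i=u_iv_i-1-\gamma_ix_0.\end{aligned}$$

Thus (1) is the Newton direction for $F=G=0$, $x_0z_0=0$. Newton directions are unaffected by affine changes of coordinates and by invertible linear recombinations of the equations. We use this freedom to simplify the system.

Call $(\bar u,\bar v,0)$ a *base point* if $-1<\bar u_i<1<\bar v_i$. At a base point, $x_1,\dots,x_6$ and $z_1,\dots,z_6$ are positive. Fix one, put $h_i=\bar u_i+\bar v_i>0$, and introduce coordinates $\zeta=(\zeta_1,\zeta_2,\zeta_3)\in(\mathbb R^2)^3$ and $s\in\mathbb R$ by

$$\zeta_i=(u_i-\bar u_i,\ v_i-\bar v_i)-\frac{\gamma_ix_0}{h_i}\,(1-\bar u_i^2,\ 1+\bar u_i\bar v_i),\qquad s=x_0\sum_i\frac{\kappa_i^2(1-\bar u_i^2)}{b_ih_i}.$$

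Note that $s$ is a positive multiple of $x_0$. On $(\mathbb R^2)^3$ define a linear form, a vector and a commutative bilinear product:

$$\ell(p)=\sum_i\kappa_ip_{i1},\qquad (d_1)_i=\frac{(1-\bar u_i^2,\ 1-\bar v_i^2)}{h_i},\qquad (p\circ p')_i=-\frac{p_{i1}p'_{i2}+p_{i2}p'_{i1}}{h_i}\,(1,1).$$

Replace $(F_i,G_i)$ by $(G_i-\bar u_iF_i,\ G_i+\bar v_iF_i)/h_i$. Expanding about the base point turns the system into

$$-d_1+\zeta-\tfrac12\,\zeta\circ\zeta+sL(\zeta,s)=0,\qquad sz_0=0, \tag{5}$$

where $L$ is a linear map and

$$z_0=\kappa^t\bar u+\ell(\zeta)+s.$$

Finally, put

$$d_2=d_1\circ d_1,\qquad d_3=d_1\circ d_2,\qquad d_4=d_1\circ d_3,\qquad e=d_2\circ d_2.$$

For $j\le3$, every product of $j$ copies of $d_1$ equals $d_j$. The product is not associative, and four copies give either $d_4$ or $e$. The construction exploits the difference between these two.

## 3. The LP direction

This section proves the main result.

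**Theorem 1.** *For every $\lambda\in(0,1)$ there is an interior feasible point of $\langle P\rangle,\langle D\rangle$ from which the algorithm (1), (4) converges to a pair $(\bar x,\bar u)$ with neither $\bar x$ nor $\bar u$ optimal.*

In the sequence we construct, $z_0$ and $x_0$ take turns blocking the step. Every two steps, each is multiplied by about $(1-\lambda)(1+\lambda)$, and the step lengths are summable. The idea of seeking a self-similar zigzag goes back to Mascarenhas's example for the primal algorithm [5].

We begin by choosing the limit.

**Lemma 2.** *For every $\theta\in(0,4)$ there is a base point at which*

$$\kappa^t\bar u=\ell(d_1)=\ell(d_2)=\ell(d_3)=0,\qquad \ell(d_4)\ne0,\qquad \ell(e)=(\theta-4)\,\ell(d_4). \tag{6}$$

*Proof.* For $R>0$ and $|t|<1$, the quadratic $\frac R2(w^2-1)-w+t$ is positive at $w=-1$ and negative at $w=1$. Its roots therefore satisfy $-1<u(R,t)<1<v(R,t)$. So any three pairs $(R_i,t_i)$ define a base point, for which

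$$R_i=2/h_i,\qquad t_i=(1+\bar u_i\bar v_i)/h_i.$$

Direct calculation gives

$$\bar u_i+\frac{1-\bar u_i^2}{h_i}=t_i,\qquad \frac{(1-\bar u_i^2)(\bar v_i^2-1)}{h_i^2}=1-t_i^2,\qquad \frac{\bar u_i^2+\bar v_i^2-2}{h_i^2}=1-R_it_i.$$

The first identity yields $\kappa^t\bar u+\ell(d_1)=\sum_i\kappa_it_i$. Put $\mu_i=R_i(1-t_i^2)$. By the other two identities, the $i$th blocks of $d_2,d_3,d_4,e$ are $(1,1)$ times

$$\mu_i,\qquad \mu_i(1-R_it_i),\qquad \mu_i(1-R_it_i)^2,\qquad -\mu_i^2R_i,$$

respectively.

Choose $t\in(0,1)$ with

$$\theta=\frac{4t^4+37t^2-5}{9t^2}.$$

This is possible because the right side tends to $-\infty$ as $t\to0$ and equals 4 at $t=1$. For $R>0$ put $\mu=R(1-t^2)$, and take the pairs $(R,t)$, $(R,-t)$ and $(2\mu/3,0)$. Then

$$\kappa^t\bar u+\ell(d_1)=\ell(d_2)=\ell(d_3)=0,\qquad \ell(d_4)=-2\mu R^2t^2,\qquad \ell(e)=2\mu^2R-\tfrac89\mu^3.$$

In particular $\ell(e)/\ell(d_4)=-(1-t^2)(5+4t^2)/(9t^2)=\theta-4$.

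It remains to choose $R$ so that $\kappa^t\bar u=0$. From $u=t-\frac R2(1-u^2)$ we obtain, as $R\to0$,

$$u(R,t)=t-(1-t^2)\Big(\frac R2+\frac{tR^2}2+\frac{(5t^2-1)R^3}8\Big)+O(R^4).$$

Hence

$$\kappa^t\bar u=3u(2\mu/3,0)-u(R,t)-u(R,-t)=\tfrac14\theta t^2(1-t^2)R^3+O(R^4),$$

which is positive for small $R$. As $R\to\infty$, every $\bar u_i$ tends to $-1$, so $\kappa^t\bar u\to-1$. The intermediate value theorem supplies $R$. □

Next we magnify a neighborhood of a base point satisfying (6). For $y=(\xi,\eta,\psi)\in\mathbb R^3\times\mathbb R^6\times\mathbb R$, let $[y,\delta]$ denote the point

$$\zeta=\delta\xi_1d_1+\delta^2\xi_2d_2+\delta^3\xi_3d_3+\delta^4\eta,\qquad s=\delta^4\psi.$$

This representation need not be unique. By (6), $z_0=\delta^4(\ell(\eta)+\psi)$. Define

$$W(\xi)=(\xi_3+\xi_1\xi_2+\xi_1^3)\,d_4+\xi_1\xi_2\,e,\qquad V(\xi)=\ell(W(\xi)),$$

$$\Omega=\{y:\ \psi>0,\ \ \ell(\eta)+\psi>0,\ \ V(\xi)\ne0\}.$$

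**Lemma 3.** *Let $y^\circ\in\Omega$. There is a map $T(y,\delta)$, real analytic near $(y^\circ,0)$, such that for $y$ near $y^\circ$ and small $\delta>0$, the point $[y,\delta]$ is interior feasible and the next iterate is $[T(y,\delta),\delta]$. The map $T_0=T(\cdot,0)$ is*

$$\xi_1^+=\xi_1+a,\quad \xi_2^+=\xi_2+a\xi_1,\quad \xi_3^+=\xi_3+a(\xi_2+\xi_1^2),\quad \eta^+=\eta+aW(\xi), \tag{7}$$

$$\psi^+=\psi\,(1-\lambda\operatorname{sgn}V(\xi)),\qquad\text{where}\quad a=\lambda\,\frac{\ell(\eta)+2\psi}{|V(\xi)|}. \tag{8}$$

*Proof.* The point is interior because $s,z_0>0$ and the other twelve variables are near their positive base values. In this proof, $O(\delta^j)$ means $\delta^j$ times a function analytic near $(y^\circ,0)$.

The Newton equations for (5) are

$$\Delta\zeta-\zeta\circ\Delta\zeta+\Delta s\,L(\zeta,s)+sL(\Delta\zeta,\Delta s)=d_1-\zeta+\tfrac12\zeta\circ\zeta-sL(\zeta,s), \tag{9}$$

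$$\Delta s=-\frac{s}{z_0+s}\,\big(z_0+\ell(\Delta\zeta)\big). \tag{10}$$

The factor $s/(z_0+s)=\psi/(\ell(\eta)+2\psi)$ is analytic. Substituting (10) into (9) thus gives a linear system with matrix $I+O(\delta)$, so $\Delta\zeta$ and $\Delta s$ are analytic.

Let $N$ solve $N-\zeta\circ N=d_1-\zeta+\frac12\zeta\circ\zeta$, and expand $N$ in a Neumann series. The term $d_1$ on the right contributes

$$d_1+\zeta\circ d_1+\zeta\circ(\zeta\circ d_1)+\dots=d_1+\delta\xi_1d_2+\delta^2(\xi_2+\xi_1^2)d_3+\delta^3W(\xi)+O(\delta^4).$$

The contribution of $-\zeta+\frac12\zeta\circ\zeta$ vanishes at $\delta=0$. For $j\le3$, its coefficient of $\delta^j$ is a combination of products of $j$ copies of $d_1$, hence a multiple of $d_j$. Therefore

$$N=(1+O(\delta))d_1+\delta(\xi_1+O(\delta))d_2+\delta^2(\xi_2+\xi_1^2+O(\delta))d_3+\delta^3(W+O(\delta)), \tag{11}$$

where the first three error terms are scalars. By (6), $\ell(N)=\delta^3(V+O(\delta))$.

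Since $s,z_0=O(\delta^4)$ and $L(\zeta,s)=O(\delta)$, equations (9) and (10) give

$$\Delta\zeta=N+O(\delta)\,\ell(\Delta\zeta)+O(\delta^4).$$

Applying $\ell$ shows that $\ell(\Delta\zeta)=O(\delta^3)$. Hence $\Delta\zeta=N+O(\delta^4)$, and $\Delta\zeta$ also has the form (11). Now (10) and $\Delta s/s+\Delta z_0/z_0=-1$ yield

$$\delta\,\frac{\Delta s}{s}=-\frac{V}{\ell(\eta)+2\psi}+O(\delta),\qquad \delta\,\frac{\Delta z_0}{z_0}=\frac{V}{\ell(\eta)+2\psi}+O(\delta).$$

The corresponding ratios $\Delta x_j/x_j$ and $\Delta z_j/z_j$ for $j\ge1$ are bounded. So, for small $\delta$, the step is blocked by $x_0$ if $V>0$ and by $z_0$ if $V<0$. In both cases $\alpha=\delta(a+O(\delta))$.

To define $T$, add $\alpha/\delta$ times the four parenthesized coefficients in the expansion (11) of $\Delta\zeta$ to $\xi_1,\xi_2,\xi_3,\eta$, respectively, and multiply $\psi$ by $1+\alpha\Delta s/s$. □

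The limiting map has a self-similar orbit. To describe it, put

$$r=(1-\lambda^2)^{1/4},\qquad Sy=(r\xi_1,\ r^2\xi_2,\ r^3\xi_3,\ r^4\eta,\ r^4\psi),$$

so that $[Sy,\delta]=[y,r\delta]$.

**Lemma 4.** *There is $\theta\in(0,1)$ such that, at any base point satisfying (6), there are $y^0,y^1\in\Omega$ with $T_0(y^0)=y^1$ and $T_0(y^1)=Sy^0$.*

*Proof.* Prescribe the steps $(a_0,a_1,a_2,\dots)=(1,1,r,r,r^2,r^2,\dots)$ and set

$$\xi_1^k=-\sum_{l\ge k}a_l,\qquad \xi_2^k=-\sum_{l\ge k}a_l\xi_1^l,\qquad \xi_3^k=-\sum_{l\ge k}a_l\big(\xi_2^l+(\xi_1^l)^2\big).$$

These satisfy the first three equations of (7) with $a=a_k$, and $\xi_i^{k+2}=r^i\xi_i^k$. Introduce

$$\sigma=2\xi_2-\xi_1^2,\qquad M=\xi_3-3\xi_1\xi_2+\xi_1^3,\qquad Q=-\xi_1\xi_2,$$

and use a subscript $k$ for values at $\xi^k$. Under (6) we have $V=\ell(d_4)(M-\theta Q)$.

Equations (7) imply $\sigma^+=\sigma-a^2$ and $M^+=M-a\sigma^+$. Hence

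$$\sigma_k=\sum_{l\ge k}a_l^2,\qquad M_k=\sum_{l\ge k}a_l\sigma_{l+1}.$$

As $\sigma_k\le\xi_2^k$, it follows that $0<M_k<Q_k$. Summing the geometric series gives

$$(M_0,M_1)=\frac{\big(1+3r^2,\ \ r^2(2+r+r^3)\big)}{(1-r^2)(1-r^3)},\qquad (Q_0,Q_1)=\frac{\big(2(3+r),\ \ (1+r)(1+r+2r^2)\big)}{(1-r)^2(1-r^2)},$$

and so

$$M_0Q_1-M_1Q_0=\frac{1+4r+2r^2}{(1-r^2)(1-r^3)}>0.$$

Take $\theta=(M_0+M_1)/(Q_0+Q_1)\in(0,1)$. Then

$$V_0=-V_1=\ell(d_4)\,\frac{M_0Q_1-M_1Q_0}{Q_0+Q_1}\ne0.$$

Put $\eta^k=-\sum_{l\ge k}a_lW(\xi^l)$. This satisfies the last equation of (7), and $\eta^{k+2}=r^4\eta^k$. Moreover,

$$\ell(\eta^0)=-\frac{V_0+V_1}{1-r^4}=0,\qquad \ell(\eta^1)=V_0.$$

Finally let $\psi^0=|V_0|/(2\lambda)$ and $\psi^1=\psi^0-V_0/2$. Then

$$\psi^1=\psi^0(1-\lambda\operatorname{sgn}V_0)>0,\qquad \ell(\eta^1)+\psi^1=\psi^0(1+\lambda\operatorname{sgn}V_0)>0,$$

so $y^k=(\xi^k,\eta^k,\psi^k)\in\Omega$ for $k=0,1$. At both points $\ell(\eta)+2\psi=|V_0|/\lambda$. Thus (8) returns the prescribed step $a=1$ both times. After the second step, $\psi$ equals $(1-\lambda^2)\psi^0=r^4\psi^0$. □

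To pass from $\delta=0$ to $\delta>0$ we use a form of the stable manifold theorem. We include the classical Lyapunov–Perron argument to make clear that no spectral hypothesis is needed.

**Lemma 5.** *Let $0<r<1$, and let $\Phi(y,\delta)$ be $C^2$ near $(y^0,0)$ with $\Phi(y^0,0)=y^0$. There are $K>0$ and $\rho<1$ such that, for every small $\delta>0$, some sequence $(y_j)_{j\ge0}$ satisfies*

$$y_{j+1}=\Phi(y_j,r^j\delta),\qquad |y_j-y^0|\le K\delta\rho^j.$$

*Proof.* Translate so that $y^0=0$, and let $J=\partial_y\Phi(0,0)$. Choose $\rho\in(r,1)$ different from the moduli of all eigenvalues of $J$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for moduli below and above $\rho$. On the Banach space of sequences with norm $\|f\|=\sup_j\rho^{-j}|f_j|$, the operator

$$(\Gamma f)_j=\sum_{l<j}J^{j-1-l}\Pi_-f_l-\sum_{l\ge j}J^{j-1-l}\Pi_+f_l$$

is bounded; negative powers are taken on the range of $\Pi_+$. It satisfies $(\Gamma f)_{j+1}=J(\Gamma f)_j+f_j$.

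Put $f(y)_j=\Phi(y_j,r^j\delta)-Jy_j$. Since $r<\rho$, we have $\|f(0)\|\le c\delta$ for a constant $c>0$. Let $K=2c\|\Gamma\|$. On the ball $\|y\|\le K\delta$, the Lipschitz constant of $f$ is $O(\delta)$. For small $\delta$, therefore, $y\mapsto\Gamma f(y)$ is a contraction of this ball into itself. Its fixed point is the required sequence. □

*Proof of Theorem 1.* Take $\theta$ from Lemma 4, a base point from Lemma 2, and then $y^0,y^1$ from Lemma 4. By Lemma 3, applied at $y^0$ and at $y^1$, the map

$$\Phi(y,\delta)=S^{-1}\,T(T(y,\delta),\delta)$$

is analytic near $(y^0,0)$, and $\Phi(y^0,0)=y^0$. Two iterations carry $[y,\delta]$ to $[\Phi(y,\delta),r\delta]$.

For small $\delta>0$, take the sequence of Lemma 5 and start the algorithm at $[y_0,\delta]$. Iterates $2j$ and $2j+1$ are

$$[y_j,r^j\delta]\qquad\text{and}\qquad[T(y_j,r^j\delta),r^j\delta].$$

Both tend to the base point. There the dual value is $b^t\bar u<4$ and the primal value is $b^t\bar v>4$. □

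Neither separate step lengths nor a well-centered start restores convergence in general.

**Corollary 6.**

*(a) There is one LP with 14 nonnegative variables on which, for every $\lambda\in(0,1)$, the variant with separate steps $\lambda\alpha_P$ and $\lambda\alpha_D$ converges to a non-optimal pair from some starting point.*

*(b) For every $\lambda\in(0,1)$ and $\varepsilon>0$, there is an LP with $m=3$ on which (1), (4) converges to a non-optimal pair from a point satisfying $\sum_j(x_jz_j/\mu-1)^2<\varepsilon$ for some $\mu>0$.*

*Proof.* (a) Let $\mathcal N$ be the null space of the constraint matrix of $\langle P\rangle$. Take the LP with affine feasible space $(x^*,z^*)+\mathcal N\times\mathcal N^\perp$ and cost vector $(z^*,x^*)$. At the primal point $(x,z)$ with dual slack $(z,x)$, the primal and dual directions are $(\Delta x,\Delta z)$ and $(\Delta z,\Delta x)$. Both maximal steps equal the original $\hat\alpha$, so the sequence of Theorem 1 is reproduced.

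(b) We use redundant constraints to move the central path, as in [4]. Repeat the $j$th inequality of $\langle D\rangle$ $N_j$ times, and give each copy the multiplier $x_j/N_j$. Its direction is $\Delta x_j/N_j$, so $\Delta u$, the step lengths and the gaps are unchanged. With $N_j=\lceil x_j^0z_j^0/\mu\rceil$, the initial sum of squares is at most $\sum_{j=0}^61/N_j$. This tends to 0 with $\mu$. □

## 4. The four SDP directions

Regard $\langle P\rangle,\langle D\rangle$ as an SDP pair of order 7 with diagonal data.

**Theorem 7.** *For every $\lambda\in(0,1)$ there is a starting point of this SDP from which the HRVW/KSH/M, MT, AHO and NT directions generate the same sequence, and its limit is not optimal. Any Monteiro–Zhang direction that is uniquely defined along this sequence generates it too.*

*Proof.* Let $X$ and $Z$ be diagonal. Dual feasibility makes $\Delta Z$ diagonal. For each of the four directions, the off-diagonal $(j,k)$ equation then says that a positive multiple of $\Delta X_{jk}$ vanishes. The diagonal equations are (1). The resulting direction has $\mathcal R=0$, so it also solves every Monteiro–Zhang system. The iterates stay diagonal, and Theorem 1 applies. □

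## 5. The NT direction

For the NT direction we can also obtain failure on an open set. Consider

$$\text{minimize } X_{22}+X_{33}\quad\text{subject to } X_{11}=1,\quad 4X_{12}-X_{33}=3,\quad X\succeq0, \tag{12}$$

with $X$ of order 3. Its dual is

$$\text{maximize } u_1+3u_2\quad\text{subject to } Z=\begin{pmatrix}-u_1&-2u_2&0\\-2u_2&1&0\\0&0&1+u_2\end{pmatrix}\succeq0. \tag{13}$$

Feasibility implies $X_{22}\ge X_{12}^2$, $X_{12}\ge3/4$ and $u_1\le-4u_2^2$. Hence the unique optimal solutions are $X^*=ww^t$ with $w=(1,3/4,0)^t$, and $u^*=(-9/16,3/8)$. Their value is $9/16$. Since $Z^*$ has rank 2, they are strictly complementary.

The feasible pair

$$\bar X=\begin{pmatrix}1&1&0\\1&1&0\\0&0&1\end{pmatrix},\qquad \bar Z=\begin{pmatrix}0&0&0\\0&1&0\\0&0&1\end{pmatrix}$$

has primal value 2 and dual value 0. For an interior pair, write $\omega=\sqrt{\det X/\det Z}$.

**Theorem 8.** *For every $\lambda\in(0,1)$ there is a neighborhood $\mathcal U$ of $(\bar X,\bar Z)$ with the following property. From every interior feasible pair of (12), (13) in $\mathcal U$ with $1<\omega<2$, the long-step NT algorithm converges to a pair in which neither member is optimal.*

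This set of starting points is open. It is nonempty: for small $\epsilon>0$, add $2\epsilon$ to $\bar X_{22}$ and take $u=(-\epsilon,0)$.

As in [10, Section 3], we derive summable steps from a determinant that contracts by the factor $1-\lambda^2$. Here, however, only the product $\det X\det Z$ contracts at every step, and the main task is to confine the ratio $\omega$. The first lemma holds for every SDP.

**Lemma 9.** *Let $\nu_1,\dots,\nu_n$ be the eigenvalues of $Z^{-1}\Delta Z$ for the NT direction. Then $1/\hat\alpha=\max_i\max(-\nu_i,1+\nu_i)$, and*

$$\frac{\det X^+}{\det X}=\prod_i(1-\alpha-\alpha\nu_i),\qquad \frac{\det Z^+}{\det Z}=\prod_i(1+\alpha\nu_i).$$

*All these factors lie in $[1-\lambda,1+\lambda]$, and $\det X^+\det Z^+\le(1-\lambda^2)\det X\det Z$.*

*Proof.* The $\nu_i$ are real. By (2), the matrix $X^{-1}\Delta X=-I-D^{-1}(Z^{-1}\Delta Z)D$ has eigenvalues $-1-\nu_i$. This gives the three formulas.

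Every factor is at least $1-\lambda$, and some factor equals $1-\lambda$. The two factors with index $i$ have sum $2-\alpha<2$. So each is at most $1+\lambda$ and their product is at most 1. For some $i$ the product is at most $1-\lambda^2$. □

Return to (12), (13). Put $K=\big((1+\lambda)/(1-\lambda)\big)^{3/2}$ and $\mathcal I=[1/K,\,2K]$. Lemma 9 gives

$$1/K\le\omega^+/\omega\le K. \tag{14}$$

In the next two proofs, limits are taken as an interior feasible pair tends to $(\bar X,\bar Z)$ with $\omega\in\mathcal I$. They are uniform in $\omega$.

**Lemma 10.** *In this limit, $\Delta X$ and $\Delta Z$ remain bounded, and*

$$\Delta u_1=\frac{5-4\omega}{(1+\omega)^2(1+8\omega)}+o(1),\qquad \Delta u_2=\frac{3\omega-1}{(1+\omega)(1+8\omega)}+o(1). \tag{15}$$

*Proof.* The matrix $\bar X\bar Z$ is idempotent of rank 2. Thus $XZ$ has eigenvalues $\mu_1\to0$ and $\mu_2,\mu_3\to1$, and the spectral projection $\Pi$ for $\mu_1$ tends to $I-\bar X\bar Z$.

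Since $(DZ)^2=XZ$ and $DZ$ has positive eigenvalues, $D=(XZ)^{-1/2}X$. Continuity of the holomorphic functional calculus gives $(I-\Pi)D\to\bar X\bar Z\bar X=\bar X$. Also,

$$\Pi D=\mu_1^{-1/2}\,\Pi X=\mu_1^{1/2}\,\Pi Z^{-1}=\omega\,(\mu_2\mu_3)^{-1/2}\,\Pi\operatorname{adj}Z.$$

With $E=\operatorname{diag}(1,0,0)$, we have $\Pi\operatorname{adj}Z\to(I-\bar X\bar Z)E=E$. Hence $D=\bar X+\omega E+o(1)$, and the matrix in (3) is

$$H=\begin{pmatrix}(1+\omega)^2&4(1+\omega)\\4(1+\omega)&17+8\omega\end{pmatrix}+o(1).$$

Solving $H\Delta u=(1,3)^t$ gives (15). Boundedness then follows from (2). □

**Lemma 11.** *There are a neighborhood $\mathcal V$ of $(\bar X,\bar Z)$ and a constant $c$ such that every interior feasible pair in $\mathcal V$ with $\omega\in\mathcal I$ satisfies*

$$\|X^+-X\|+\|Z^+-Z\|\le c\sqrt{\det Z},\qquad \omega^+\in\mathcal I.$$

*Proof.* Let $q=-u_1-4u_2^2$, so that $\det Z=(1+u_2)q$ and $q\to0$. The eigenvalue $\nu_3=\Delta u_2/(1+u_2)$ is bounded. Expanding the determinant of the upper block of $Z+\alpha\Delta Z$ shows that the other two satisfy

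$$\nu_1+\nu_2=-\frac{\Delta u_1+8u_2\Delta u_2}{q},\qquad \nu_1\nu_2=-\frac{4(\Delta u_2)^2}{q}. \tag{16}$$

Order them so that $|\nu_1|\ge|\nu_2|$.

The two leading terms in (15) have no common zero, and $u_2\to0$. So one of the quantities in (16) has modulus at least a positive constant times $1/q$. Hence $\alpha\le1/|\nu_1|=O(\sqrt q)$. Together with Lemma 10, this proves the first claim.

For the second claim there are three cases.

- If $1\le\omega\le2$, it follows from (14).
- If $\omega\le1$, then $\Delta u_1$ is positive and bounded away from zero. By (16), $\nu_1$ is negative of order $1/q$, and $\nu_2$ is bounded. Thus $\alpha\nu_1=-\lambda$ and $\alpha\to0$. Lemma 9 gives $(\omega^+/\omega)^2\to(1+\lambda)/(1-\lambda)$. For small $\mathcal V$, therefore, $\omega\le\omega^+\le K$.
- If $\omega\ge2$, then $\Delta u_1$ is negative and bounded away from zero. The same argument gives $\alpha(1+\nu_1)=\lambda$ and $(\omega^+/\omega)^2\to(1-\lambda)/(1+\lambda)$. For small $\mathcal V$, therefore, $2/K\le\omega^+\le\omega$. □

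*Proof of Theorem 8.* Shrink $\mathcal V$ so that, on its closure, the primal value exceeds 1 and the dual value is below $1/2$. While the iterates stay in $\mathcal V$, Lemma 11 keeps $\omega^k\in\mathcal I$. Lemma 9 then gives

$$\det Z^k=\frac{(\det X^k\det Z^k)^{1/2}}{\omega^k}\le K(1-\lambda^2)^{k/2}(\det X^0\det Z^0)^{1/2}.$$

The distance traveled, up to and including a first exit from $\mathcal V$, is therefore at most

$$\frac{c\sqrt K\,(\det X^0\det Z^0)^{1/4}}{1-(1-\lambda^2)^{1/4}}.$$

This bound tends to zero as the starting pair approaches $(\bar X,\bar Z)$. For small $\mathcal U$, no exit is possible. The sequence then has finite length and converges in the closure of $\mathcal V$, where neither objective equals $9/16$. □

Neither the order nor the number of constraints in (12) can be lowered.

**Theorem 12.** *Suppose $n\le2$ or $m=1$. For every $\lambda\in(0,1)$ and every interior feasible starting point, the long-step NT iterates are bounded and $X^k\bullet Z^k\to0$. Hence all their accumulation points are optimal.*

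*Proof.* By (2) and $\Delta X\bullet\Delta Z=0$, each step multiplies the gap by $1-\alpha$. The identity

$$X^k\bullet Z^0+X^0\bullet Z^k=X^k\bullet Z^k+X^0\bullet Z^0$$

then shows that the iterates are bounded.

Equation (2) is equivalent to $\Delta Z+D^{-1}\Delta XD^{-1}=-Z$. So the algorithm is unchanged when primal and dual are interchanged, which replaces $m$ by $n(n+1)/2-m$. We may therefore assume $m\le1$. If $m=0$ or $b=0$, then $\Delta Z=0$ and $\alpha=\lambda$ at every step, and we are done.

Now let $m=1$ and, after a change of sign, $b>0$. The Cauchy–Schwarz inequality gives

$$b^2=\big((D^{1/2}A_1D^{1/2})\bullet(D^{-1/2}XD^{-1/2})\big)^2\le H\,(X\bullet Z).$$

Thus $0<\Delta u=b/H\le X^0\bullet Z^0/b$. Let $\beta_i$ be the eigenvalues of $(Z^0)^{-1}A_1$, and let $\beta$ be the largest. At iteration $k$,

$$\nu_i=-\frac{\beta_i\,\Delta u}{1-(u^k-u^0)\beta_i},$$

where $u^k\ge u^0$ and all denominators are positive.

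Suppose the gap does not tend to zero. Then $\alpha\to0$, so $\max_i|\nu_i|\to\infty$ by Lemma 9. This forces $\beta>0$, and hence $u^k-u^0<1/\beta$. It follows that the $\nu_i$ with $\beta_i<\beta$ are bounded. The remaining $\nu_i$, say $p\ge1$ of them, coincide and tend to $-\infty$. For these, $\alpha\nu_i=-\lambda$ eventually. Lemma 9 now gives

$$\det X^{k+1}/\det X^k\to(1+\lambda)^p>1,$$

which contradicts boundedness. □

## 6. Concluding Remarks

The failures in [10] involve a curved boundary and depend on the choice of direction. Theorems 1 and 7 show that neither feature is necessary. The fixed-fraction rule can already jam on a nondegenerate three-dimensional polytope, however small the fraction is.

Our two examples differ in strength. The failure in Theorem 8 survives small feasible perturbations of the starting point. The starting points in Theorem 1 come from a stable manifold, and we do not claim that they form a set of positive measure. Whether the algorithm solves every LP from almost every interior feasible point remains open.

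## References

[1] H. Bruin, R. Fokkink, G. Gu, and C. Roos. On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization. arXiv:1409.6108, 2014.

[2] C. Cartis. Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming. *Applied Numerical Mathematics*, 59:1110–1119, 2009.

[3] E. de Klerk, C. Roos, and T. Terlaky. Polynomial primal-dual affine scaling algorithms in semidefinite programming. *Journal of Combinatorial Optimization*, 2:51–69, 1998.

[4] A. Deza, E. Nematollahi, R. Peyghami, and T. Terlaky. The central path visits all the vertices of the Klee–Minty cube. *Optimization Methods and Software*, 21:851–865, 2006.

[5] W. F. Mascarenhas. The affine scaling algorithm fails for stepsize 0.999. *SIAM Journal on Optimization*, 7:34–46, 1997.

[6] S. Mizuno and A. Nagasawa. A primal-dual affine-scaling potential-reduction algorithm for linear programming. *Mathematical Programming*, 62:119–131, 1993.

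[7] R. D. C. Monteiro, I. Adler, and M. G. C. Resende. A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Mathematics of Operations Research*, 15:191–214, 1990.

[8] R. D. C. Monteiro and Y. Zhang. A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming. *Mathematical Programming*, 81:281–299, 1998.

[9] M. Muramatsu. Affine scaling algorithm fails for semidefinite programming. *Mathematical Programming*, 83:393–406, 1998.

[10] M. Muramatsu and R. J. Vanderbei. Primal-dual affine-scaling algorithms fail for semidefinite programming. *Mathematics of Operations Research*, 24:149–175, 1999.

[11] Y. E. Nesterov and M. J. Todd. Primal-dual interior-point methods for self-scaled cones. *SIAM Journal on Optimization*, 8:324–364, 1998.

[12] T. Tsuchiya and M. Muramatsu. Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM Journal on Optimization*, 5:525–551, 1995.

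[13] R. J. Vanderbei. Affine-scaling trajectories associated with a semi-infinite linear program. *Mathematics of Operations Research*, 20:163–174, 1995.
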